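# As If the Teacher Had Read Everything: Optimal Call Rates for Lossless Data Filtering with a Parametric Teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

Data filters such as SIEVE replace an expensive stochastic teacher by a few teacher calls and a cheap student, and are judged by accuracy per snippet. We study the strongest form of this guarantee, in which the decisions on all $N$ snippets have the same joint law as the teacher's. Suppose the teacher lies in a known, compact, smooth and identifiable family of fixed dimension, and that calls are independent and may be repeated. We determine the optimal expected number of calls up to $o(N)$. For exact imitation, the rate is the value of a linear program in Kullback–Leibler divergences. For vanishing total variation error, Fisher information replaces the divergences. As a logistic threshold on a uniform corpus sharpens, the first rate tends to $1/2$ and the second to $0$. If the teacher's logit offset is unknown, both rates are at least twice its probability of disagreeing with itself. We also obtain the optimal rate for turning $p$-coins into $f(p)$-coins on a closed subinterval of $(0,1)$, which answers a question of Nacu and Peres for smooth $f$.

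## 1. Introduction

Pretraining corpora are increasingly curated by asking a strong language model which documents to keep. Calling that model on every document is expensive. The SIEVE system of Zhang et al. (2024) calls GPT-4o on between 6,000 and 100,000 actively selected snippets, trains a small classifier, and lets it filter a corpus of 13.5 million snippets. The system is presented as a substitute, from the user's side, for running GPT-4o on the whole corpus.

The evidence for this is accuracy per snippet. GPT-4o's answers are random, and the student agrees with it about as often as it agrees with itself. However, the filtered corpus is used as a whole. Per-snippet accuracy does not determine its size, its composition, or the behavior of a model trained on it. Equality of joint laws would control all of these.

In this paper, we determine how much of the saving survives when the guarantee is strengthened in this way. We work with a smooth parametric teacher of fixed dimension as $N\to\infty$, count only teacher calls, and allow a snippet to be called repeatedly.

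Our main result concerns zero error. By data processing, the calls must separate the true teacher from each alternative at least as well as the labeled corpus would, in KL divergence. We prove that these constraints are also sufficient up to $o(N)$ calls, with one algorithm that is optimal for every teacher in the family (Theorem 4.1). The same construction gives the optimal rate for vanishing total variation error (Theorem 4.2). It also gives the optimal rate of a Bernoulli factory with many outputs and a smooth target function (Corollary 4.3).

The results give new meaning to two quantities used by Zhang et al. When the logit offset is unknown, self-consistency bounds the possible saving. At their reported values, the asymptotic bound is between 0.9% and 20% of the corpus. When the offset is the only unknown, calling where the two classes are equiprobable is optimal for approximate imitation, but it can be suboptimal for exact imitation (Section 5).

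## 2. A Lossless Data Filtering System

**The User's View.** The user supplies $N$ snippets and receives $N$ pass/fail decisions. The system is lossless if no test, even one that knows the teacher, can distinguish these decisions from a full run of the teacher.

### 2.1 A Simulation Framework

Snippets lie in a compact metric space $\mathcal X$. The corpus is a fixed sequence $x_1,x_2,\dots$ whose empirical measures $P_N$ converge weakly to $P$. Calls may be made on a set $\mathcal U\subseteq\mathcal X$, which in data filtering is the corpus itself. A call on $x$ returns an independent $\mathrm{Bernoulli}(\eta_\theta(x))$ label. The unknown parameter $\theta$ lies in a closed ball $\Theta\subset\mathbb R^d$ of positive radius.

**Assumption 2.1.** The probabilities $\eta_\theta(x)\in(0,1)$ are defined for $\theta$ in a neighborhood of $\Theta$. They and all their $\theta$-derivatives are jointly continuous in $(\theta,x)$. There are *anchors* $u_1,\dots,u_k\in\mathcal U$ such that $\pi(\theta)=(\eta_\theta(u_i))_{i\le k}$ is injective on $\Theta$, with injective differential.

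**Definition 2.2 (Simulators).** Let $Q_\theta=\bigotimes_{j\le N}\mathrm{Bernoulli}(\eta_\theta(x_j))$. A *simulator* is a randomized algorithm that knows the family and the corpus, makes an almost surely finite number $T$ of adaptive calls, and outputs $y\in\{0,1\}^N$. It is *exact* if $y\sim Q_\theta$ for every $\theta\in\Theta$. A sequence of simulators is *approximate* if the total variation distance between the law of $y$ and $Q_\theta$ tends to zero uniformly on $\Theta$.

For a finite measure $m$ on $\mathcal X$ of mass $|m|$, write
$$D_m(\theta,\theta')=\int \mathrm{kl}(\eta_\theta,\eta_{\theta'})\,dm,\qquad I_m(\theta)=\int\frac{\nabla\eta_\theta\nabla\eta_\theta^{\top}}{\eta_\theta(1-\eta_\theta)}\,dm,$$
where $\mathrm{kl}$ is the Bernoulli divergence. A *design* is a finite measure $\nu$ on the closure $\overline{\mathcal U}$. It prescribes $N\nu(dx)$ calls at $x$. Define
$$\kappa_{\rm ex}(\theta)=\inf\{|\nu|:\ D_\nu(\theta,\theta')\ge D_P(\theta,\theta')\ \text{ for all }\theta'\in\Theta\},\tag{1}$$
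$$\kappa_{\rm tv}(\theta)=\inf\{|\nu|:\ I_\nu(\theta)\succeq I_P(\theta)\}.\tag{2}$$

Letting $\theta'\to\theta$ shows that a design feasible for (1) is feasible for (2). This holds on the boundary of $\Theta$ too, since the inward directions fill an open half-space.

## 3. Draft-and-Repair Algorithm

Estimating $\theta$ and sampling from the fitted model adds estimation noise to the teacher's own noise. The estimation noise must instead replace part of the teacher's noise.

Consider a Gaussian analogue in which the calls have information $I$ and the corpus has information $J\prec I$. The calls give an estimate with covariance $I^{-1}$. Adding noise of covariance $J^{-1}-I^{-1}$ reproduces the law of the estimate from the full corpus.

Our algorithm adds slightly less noise than this and occasionally declines to answer. It then produces every output less often than the teacher would, under every parameter. A second stage supplies the missing probability.

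> **Algorithm 1: Draft and Repair**
>
> **Input:** corpus, teacher family, small constants $\varepsilon,\delta$.
>
> 1. **Pilot.** Call each anchor $\lceil\sqrt N\rceil$ times. Round the resulting estimate to a point $\theta_0$ of a fixed finite net of $\Theta$.
> 2. **Design.** Take a nearly optimal design for (1) at $\theta_0$ and add mass $2\varepsilon$ at each anchor. Make these calls, obtaining responses $z$.
> 3. **Draft.** Return $y$ with probability $L(y\mid z)$, defined in (11).
> 4. **Repair.** If nothing was returned, use fresh calls and Lemma A.1 to sample from the law proportional to $Q_\theta(y)-\mathbb E_\theta L(y\mid z)$.

For approximate simulation, we use (2) in step 2 and return all zeros in step 4.

## 4. Theoretical Analysis

**Theorem 4.1 (Exact Imitation).** Under Assumption 2.1:

(a) For every $\theta\in\Theta$ and $0<a<\kappa_{\rm ex}(\theta)$, there is $c>0$ such that, for all large $N$, every exact simulator has $\mathbb P_\theta(T\le aN)\le e^{-cN}$.

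(b) There are exact simulators with $\mathbb E_\theta T\le(\kappa_{\rm ex}(\theta)+o(1))N$, uniformly on $\Theta$.

**Theorem 4.2 (Approximate Imitation).** Under Assumption 2.1:

(a) Every approximate sequence of simulators has $\liminf_N\mathbb E_\theta T/N\ge\kappa_{\rm tv}(\theta)$ at every $\theta\in\Theta$.

(b) Some approximate sequence has $\mathbb E_\theta T\le(\kappa_{\rm tv}(\theta)+o(1))N$, uniformly on $\Theta$.

*Proof sketch.* The lower bounds are changes of measure. For the upper bounds, let $h=\sqrt N(\theta-\hat\theta(y))$, where $\hat\theta(y)$ is the maximum likelihood estimate. For the outputs that it can produce, the draft satisfies
$$\mathbb E_\theta L(y\mid z)/Q_\theta(y)\approx(1-\delta)e^{-\delta h^\top Jh/2}.$$
For bounded $h$, this follows from the central limit theorem. For large $h$, the constraints in (1) force the ratio to decay. The missing mass is therefore $O(\delta)$, and its logarithm is smooth in $\theta$. Such a law can be sampled exactly with $O(N/\sqrt\delta)$ expected calls, although it has exponentially many outcomes. Repair thus costs $O(\sqrt\delta N)$ on average. Appendix A gives the complete proof.

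Nacu and Peres (2005) consider algorithms that turn i.i.d. $p$-coins into i.i.d. $f(p)$-coins without knowing $p$ and without other randomness. The *rate* of such an algorithm is the limit of the expected number of outputs per input. They note that it is at most $\mathsf H(p)/\mathsf H(f(p))$, where $\mathsf H$ is binary entropy. They ask whether this ratio can be approached uniformly on an interval.

**Corollary 4.3 (Optimal Bernoulli Factory Rate).** Let $\Theta\subset(0,1)$ be a nondegenerate closed interval. Let $f$ be $C^\infty$ near $\Theta$, with values in $(0,1)$. Every algorithm valid on $\Theta$ has rate at $p$ at most
$$\min\left\{\frac{\mathsf H(p)}{\mathsf H(f(p))},\ \inf_{q\in\Theta\setminus\{p\}}\frac{\mathrm{kl}(p,q)}{\mathrm{kl}(f(p),f(q))}\right\},$$
where a zero denominator gives $+\infty$. This rate can be approached uniformly over $p\in\Theta$.

For $f(p)=p^2$ at $p=1/2$, the optimal rate is at most $3/4$, while the entropy ratio exceeds $1.23$.

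## 5. Consequences for SIEVE

### 5.1 Self-Consistency Limits the Saving

Let $p=\int\eta_\theta\,dP$, and let $\lambda$ be the ratio of minority to majority labels. Let $\mathrm{SC}$ be the balanced accuracy of one teacher call against an independent second call. This is how Zhang et al. score GPT-4o.

**Corollary 5.1.** Under Assumption 2.1, suppose the logit offset is unknown, meaning that some vector $e$ satisfies $e\cdot\nabla\operatorname{logit}\eta_\theta(x)=1$ for all $x$. Then
$$\kappa_{\rm ex}(\theta)\ge\kappa_{\rm tv}(\theta)\ge4\int\eta_\theta(1-\eta_\theta)\,dP=\frac{8\lambda(1-\mathrm{SC})}{(1+\lambda)^2}.\tag{3}$$
If $d=1$ and $\eta_\theta=1/2$ somewhere on $\overline{\mathcal U}$, the second inequality is an equality. Every optimal design for (2) is then supported where $\eta_\theta=1/2$.

A weaker bound holds at finite $N$ without any parametric assumption.

**Proposition 5.2.** Let $\eta$ be any teacher with independent calls and $W=\sum_{j\le N}\eta(x_j)(1-\eta(x_j))\ge10^4$. Let $\eta'$ add $2/\sqrt W$ to every logit. A simulator with total variation error at most $0.05$ under both teachers makes at least $4W/3$ expected calls under $\eta$.

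Table 1 substitutes the estimates reported by Zhang et al. into these bounds. We ran no new experiments.

| Filter | $\lambda$ | SC | SIEVE's calls | Proposition 5.2 | Rate bound (3) |
|---|---|---|---|---|---|
| Climate | 0.043 | 96.6% | 7.5K | 48K | 1.1% |
| AI | 0.026 | 95.5% | 6K | 40K | 0.9% |
| Politics | 0.153 | 95.6% | 60K | 182K | 4.1% |
| Mainstream | 0.208 | 92.4% | 100K | 390K | 8.7% |
| Quality | 0.457 | 88.2% | 60K | 914K | 20.3% |

*Table 1. Lower bounds for imitating the joint law, with $N=13.5$ million.*

These bounds do not contradict SIEVE's accuracy results. They show that, at the reported noise levels, no choice of student or query rule upgrades those results to indistinguishability on the same budgets.

### 5.2 Exact vs Approximate Imitation

**Corollary 5.3.** Let $P$ be uniform on $\mathcal U=\mathcal X=[0,1]$ and let $\Theta=[0,1]$. Let $\eta_\theta(x)=\sigma(r(x-\theta))$, where $\sigma$ is the sigmoid and $r$ is known. For fixed $\theta\in(0,1)$, as $r\to\infty$,
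$$r\,\kappa_{\rm tv}(\theta)\to4,\qquad\kappa_{\rm ex}(\theta)\to\tfrac12.$$
Every design feasible for (1) has $\int\eta_\theta\,d\nu\ge\frac{1-\theta}2-o(1)$ and $\int(1-\eta_\theta)\,d\nu\ge\frac\theta2-o(1)$.

In this limit, optimal designs for exact imitation have the same class imbalance as the corpus. A class-balanced design needs mass at least $\max(\theta,1-\theta)-o(1)$, so it saves almost nothing when one class is rare.

## 6. Related Work

**Sample Amplification and Comparison of Experiments.** Axelrod et al. (2020; 2024) enlarge an i.i.d. sample at small total variation error. In standard $d$-dimensional families, $n$ samples yield only about $n/\sqrt d$ more. Bansal et al. (2026) study amplification for examples labeled by a function class. Theorem 4.2 is an active counterpart of these results, and its Gaussian comparison comes from Le Cam (1986).

For finitely many hypotheses and fixed sample sizes, exact conversion is governed by Rényi-type divergences (Mu et al., 2021; Farooq et al., 2024). With two hypotheses, KL divergence governs conversion when error is allowed under one of them (Wang and Wilde, 2019). It also gives the expected cost of sequential Brownian sampling (Morris and Strack, 2019). To our knowledge, Theorem 4.1 is the first optimal zero-error rate for general smooth families. Programs of the form (1), and the lower bound method, go back to Chernoff (1959) and Graves and Lai (1997).

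**Bernoulli Factories.** Keane and O'Brien (1994) simulate one coin by repeatedly subtracting a simulable part. Our repair stage uses the doubling scheme of Nacu and Peres (2005), in the reverse-martingale form of Łatuszyński et al. (2011). Higher-order corrections for smooth functions are due to Holtz et al. (2011). Lemma A.1 makes the correction multiplicatively, so that its cost does not depend on the number of outcomes or on their smallest probability.

Fisher information lower bounds for factories are known (see Mendo, 2019), and that method already rules out the entropy ratio for some $f$. Corollary 4.3 identifies the optimal rate. Drafting and then correcting also underlies speculative decoding (Leviathan et al., 2023), where the teacher's probabilities are observed. Here only sampled decisions are observed.

## 7. Conclusion, Limitations and Future Work

We determined the leading-order cost of imitating a smooth parametric teacher on a whole corpus, both exactly and approximately. The lower bounds cover every adaptive procedure. The upper bounds need a correctly specified family of fixed dimension and repeated calls on a few snippets. We make no claim about their running time, or about how large $N$ must be. Optimal rates for growing dimension, for one call per snippet, and for a fixed nonzero error are not determined here.

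## Appendix A. Analysis Proof

### A.1 Preliminaries

Let $\nu_0$ put unit mass on each anchor. The map $\pi$ is bi-Lipschitz on a closed ball slightly larger than $\Theta$, and all parameters below lie in that ball. Pinsker's inequality gives $D_{\nu_0}(\vartheta,\theta)\ge c_0|\theta-\vartheta|^2$ for some $c_0>0$. Taylor's formula gives
$$D_m(\vartheta,\theta)=(\theta-\vartheta)^\top G_m(\vartheta,\theta)(\theta-\vartheta),\qquad G_m(\vartheta,\vartheta)=\tfrac12I_m(\vartheta).\tag{4}$$
The matrix $G_m$ is linear in $m$. It is bounded and Lipschitz with constants $O(|m|)$, and it converges uniformly when $m$ converges weakly.

Two facts follow. First, a fixed multiple of $\nu_0$ is feasible everywhere, so both rates are bounded. Second, any feasible design can be replaced by a feasible design finitely supported on $\mathcal U$, at arbitrarily small extra mass. To do this, approximate it weakly and add a small multiple of $\nu_0$.

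### A.2 Lower Bounds

*Proof of Theorem 4.1(a).* The designs of mass at most $a$ form a weakly compact set, and each strictly violates a constraint in (1). Hence there are finitely many alternatives $\theta_i$ and a $\gamma>0$ such that each of these designs has
$$D_\nu(\theta,\theta_i)<D_P(\theta,\theta_i)-3\gamma\quad\text{for some }i.$$
Let $\hat\nu$ be the counting measure of the calls, divided by $N$. Put
$$E_i=\{y:\ \log(Q_\theta(y)/Q_{\theta_i}(y))\ge N(D_P(\theta,\theta_i)-\gamma)\}.$$

Outside an event of exponentially small $\mathbb P_\theta$-probability, the following hold for every $i$.

- The output lies in $E_i$, by exactness and Hoeffding's inequality.
- If $T\le aN$, the transcript's log-likelihood ratio of $\theta$ to $\theta_i$ is at most $N(D_{\hat\nu}(\theta,\theta_i)+\gamma)$. This is Azuma's inequality for the centered ratio stopped at $T\wedge\lfloor aN\rfloor$.

Consider the event that these hold, $T\le aN$, and $\hat\nu$ violates constraint $i$ by $3\gamma$. By a change of measure and exactness at $\theta_i$, its probability is at most
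$$e^{N(D_P(\theta,\theta_i)-2\gamma)}Q_{\theta_i}(E_i)\le e^{-\gamma N}.$$
Summing over $i$ completes the proof. ∎

*Proof of Theorem 4.2(a).* Assume the liminf is finite. Pass to a subsequence that attains it and along which $\mathbb E_\theta\hat\nu$ converges weakly to some $\nu$. Fix a direction $h$ pointing into $\Theta$, and put $\theta_N=\theta+h/\sqrt N$. By Wald's identity and (4), the divergence between the transcripts under $\theta$ and $\theta_N$ tends to $\frac12h^\top I_\nu(\theta)h$.

Let $v=h^\top I_P(\theta)h$. The statistic $N^{-1/2}h\cdot\nabla\log Q_\theta(y)$ converges in law to $\mathcal N(0,v)$ under $Q_\theta$, and to $\mathcal N(v,v)$ under $Q_{\theta_N}$. The simulator's outputs have the same limits. Data processing and weak lower semicontinuity of divergence give $h^\top I_\nu(\theta)h\ge v$. Thus $\nu$ is feasible for (2). ∎

### A.3 The Repair Stage

**Lemma A.1.** Let $\Theta^+$ be a closed ball containing $\Theta$ in its interior, and let $\Lambda\ge1$. Let $g_\theta$, for $\theta\in\Theta^+$, be positive probability vectors on a finite set, with
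$$|\nabla^j\log g_\theta(y)|\le\Lambda^{\max(j,2)},\qquad j=1,2,3.$$
Then one algorithm samples exactly from $g_\theta$ for every $\theta\in\Theta$, using at most $C\Lambda^2$ expected anchor calls. The constant $C$ depends only on $\pi$, $\Theta$ and $\Theta^+$.

*Proof.* **Step 1: coordinates.** There is a smooth map $\phi:\mathbb R^k\to\Theta^+$ with bounded derivatives such that $\phi(\pi(\theta))=\theta$ on $\Theta$. To construct it, patch local left inverses of $\pi$ and a constant map with a partition of unity, using convexity of $\Theta^+$.

For each $y$, put $F(q)=\log g_{\phi(q/\Lambda)}(y)$. After multiplying $\Lambda$ by a constant, we have $|\nabla^2F|,|\nabla^3F|\le1$ on $\mathbb R^k$. For $q\in[0,\Lambda]^k$ and $t>0$, define
$$\Gamma=\operatorname{diag}\big(\tfrac{q_i}\Lambda(1-\tfrac{q_i}\Lambda)\big),\qquad b=\nabla F^\top\Gamma\nabla F+\operatorname{tr}(\Gamma\nabla^2F),\qquad w=\sqrt t\,(1+|\nabla F|).$$
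With $\psi(w)=\min(w^2,w^3)$ and a constant $K$ to be chosen, let
$$U_t(q)=\exp\{F-\tfrac t2b-K\psi(w)\}.$$
Note that $|tb|\le Cw^2$. In Steps 2 and 3, constants written $C$ do not depend on $K$. We take $t\le\bar t$, where $\bar t$ is a small constant with $3K\sqrt{\bar t}\le1$.

**Step 2: doubling.** Let $\hat q_n$ be $\Lambda$ times the vector of empirical frequencies after $n$ calls to each anchor, and let $t=\Lambda^2/n$. We claim that
$$\mathbb E[U_t(\hat q_n)\mid\hat q_{2n}=q]\le U_{t/2}(q).\tag{5}$$

Given $\hat q_{2n}=q$, write $\hat q_n=q+\xi$. The coordinates of $\xi$ are independent, centered, scaled hypergeometric variables, and their law does not depend on $\theta$. Their covariance is
$$\frac{\Lambda^2}{2n-1}\Gamma=\big(\tfrac t2+O(t^2)\big)\Gamma.$$
By Hoeffding (1963), they are sub-Gaussian with variance proxy $t/4$. Hence $\zeta=|\xi|/\sqrt t$ satisfies $\mathbb Ee^{\zeta^2}\le2^{k/2}$.

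Let $w$ and $b$ denote the values at $q$. Moving to $q+\xi$ changes $w$ by at most $t\zeta$. It therefore decreases $K\psi(w)$ by at most
$$3K\min(w,w^2)\,t\zeta\le\min(w,w^3)\,\zeta,$$
where we used $\sqrt t\le w$. So $U_t(q+\xi)\le U_t(q)e^X$, with
$$X=F(q+\xi)-F(q)+\tfrac t2|b(q+\xi)-b(q)|+\min(w,w^3)\zeta.$$
The derivative bounds on $F$ give
$$t\,|b(q+\xi)-b(q)|\le C(w+t\zeta)^2\min(1,\sqrt t\,\zeta).$$
Consequently $X\le2w\zeta+Cw^2+Ct\zeta^2\le Cw^2+\zeta^2/2$.

If $w\ge1$, this gives $\mathbb Ee^X\le e^{Cw^2}$. If $w<1$, then
$$X=\nabla F\cdot\xi+\tfrac12\xi^\top\nabla^2F\,\xi+O\big(w^3(1+\zeta)^3\big).$$
Using $e^X\le1+X+X^2/2+|X|^3e^{\max(X,0)}$, we get $\mathbb Ee^X\le1+\frac t4b+Cw^3$. In both cases,
$$\mathbb Ee^X\le\exp\{\tfrac t4b+C\psi(w)\}.$$
Since $\psi(w/\sqrt2)\le\psi(w)/2$, we also have $U_{t/2}(q)\ge U_t(q)\exp\{\frac t4b+\frac K2\psi(w)\}$. A large enough $K$ gives (5).

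**Step 3: total mass.** Fix $q$, and let $\mathbb E_g$ average over $y$ with weights $e^F$. These weights sum to one on all of $\mathbb R^k$. Differentiating this identity twice gives $\mathbb E_gb=0$. Evaluating it at $q+e$ gives $\mathbb E_g\exp(e\cdot\nabla F)\le\exp(|e|^2/2)$ for every vector $e$. Hence $\mathbb E_g\psi(w)\le Ct^{3/2}$.

For large $K$, considering $w<1$ and $w\ge1$ separately gives
$$1-\tfrac t2b-K\psi(w)\le e^{-tb/2-K\psi(w)}\le1-\tfrac t2b+C\psi(w).$$
Therefore $|\sum_yU_t(q)-1|\le C_1t^{3/2}$ for a constant $C_1$.

**Step 4: sampling.** Let $n_i=2^i\lceil\Lambda^2/\bar t\,\rceil$ and $t_i=\Lambda^2/n_i$. Define vectors indexed by $y$:
$$M_i=\frac{U_{t_i}(\hat q_{n_i})}{1+C_1t_i^{3/2}},\qquad\bar M_i=\mathbb E[M_i\mid\hat q_{n_{i+1}}].$$
Both can be computed without $\theta$. By Step 3, the total mass $|M_i|$ lies in $[1-2C_1t_i^{3/2},1]$. By (5), $\bar M_i\le M_{i+1}$.

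At stage $0$, output $y$ with probability $M_0(y)$. If stage $i+1$ is reached, output $y$ with probability
$$\frac{M_{i+1}(y)-\bar M_i(y)}{1-|\bar M_i|}.$$
We claim that, given $\hat q_{n_i}$, the probability of having output $y$ by stage $i$ is $M_i(y)$. Suppose this holds at stage $i$. New responses are independent of the past, so the probability of the same event given $\hat q_{n_{i+1}}$ is $\bar M_i(y)$. The next stage adds $M_{i+1}(y)-\bar M_i(y)$, which proves the claim by induction.

By the law of large numbers and bounded convergence, $\mathbb E_\theta M_i(y)\to g_\theta(y)$, so the output is exact. The expected number of calls is at most $kn_0+\sum_i2C_1t_i^{3/2}kn_{i+1}=O(\Lambda^2)$. ∎

### A.4 The Draft Stage

We treat both theorems together, writing $\kappa$ for the relevant rate. Fix $\varepsilon\in(0,1)$ and $\theta_0\in\Theta$. Constants $c,C$ may now depend on the model and on $\varepsilon$, but not on $\theta_0,\delta,R$ or $N$.

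Choose a design $\nu'$ that is finitely supported on $\mathcal U$ and feasible at $\theta_0$, with $|\nu'|\le\kappa(\theta_0)+\varepsilon$. Put
$$\nu=\nu'+2\varepsilon\nu_0,\qquad\mu=P+\varepsilon\nu_0.$$
For $\rho>0$, let $V$ be the closed ball of radius $2\rho$ about $\theta_0$. Let $\Theta^+$ be the closed $3\rho$-neighborhood of $\Theta$.

**Lemma A.2.** There is $\rho>0$, independent of $\theta_0$, such that $I_\nu-I_\mu\succeq c\,\mathrm{Id}$ on $V$. In the exact case, also
$$D_\nu(\vartheta,\theta)-D_\mu(\vartheta,\theta)\ge c|\theta-\vartheta|^2\qquad(\vartheta\in V,\ \theta\in\Theta^+).\tag{6}$$
In both cases, $|\nu|\le\kappa(\theta)+(4k+2)\varepsilon$ for all $\theta\in\Theta\cap V$.

*Proof.* Put $G=G_\nu-G_\mu$. Feasibility gives $G(\theta_0,\theta_0)\succeq\varepsilon c_0\,\mathrm{Id}$. Since $G$ is Lipschitz, the first claim follows.

For (6), let $e$ be the unit vector along $\theta-\vartheta$. If $|\theta-\vartheta|\le\sqrt\rho$, compare $G(\vartheta,\theta)$ with $G(\theta_0,\theta_0)$. Otherwise, let $\bar\theta$ be the projection of $\theta$ onto $\Theta$, and let $\bar e$ be the unit vector along $\bar\theta-\theta_0$. Then $|e-\bar e|\le C\sqrt\rho$, and feasibility gives $\bar e^\top G(\theta_0,\bar\theta)\bar e\ge\varepsilon c_0$. In both cases $e^\top G(\vartheta,\theta)e\ge\varepsilon c_0-C\sqrt\rho$, which proves (6) for small $\rho$.

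Thus $\nu$ is feasible at each $\theta\in\Theta\cap V$, so $\kappa(\theta)\le|\nu|\le\kappa(\theta_0)+(2k+1)\varepsilon$. Exchanging the roles of $\theta$ and $\theta_0$ gives the last claim. ∎

Append $\lfloor\varepsilon N\rfloor$ copies of each anchor to the corpus. Their labels will be discarded at the end. From now on, $y$ and $Q_\theta$ refer to this padded corpus. Its counting measure divided by $N$ is $\mu_N\to\mu$. The draft makes $\lfloor N\nu(\{x\})\rfloor$ calls at each $x$, with responses $z$ and normalized counting measure $\nu_N\to\nu$. By (4), inequality (6) holds for $\nu_N,\mu_N$ when $N$ is large, with a smaller $c$.

**Likelihood expansions.** The following applies to either response vector. We write $(o_j)$ for its entries, $(x'_j)$ for their snippets, $m_N\to m$ for its measure, and $\ell_\theta$ for its log-likelihood. Let $\hat\theta$ maximize $\ell_\theta$ over $\Theta^+$, with lexicographic tie-breaking. Define
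$$\Xi_\vartheta(\theta)=N^{-1/2}\sum_j(o_j-\eta_\vartheta(x'_j))\operatorname{logit}\eta_\theta(x'_j),\qquad s=\nabla\Xi_\vartheta(\vartheta).$$
Direct calculation gives
$$\ell_\theta-\ell_\vartheta=-ND_{m_N}(\vartheta,\theta)+\sqrt N\big(\Xi_\vartheta(\theta)-\Xi_\vartheta(\vartheta)\big).\tag{7}$$

Call the vector *$R$-typical for $\vartheta$* if $\Xi_\vartheta$ and its first three derivatives are bounded by $R\ge1$ on $\Theta^+$. Under $\vartheta$, each derivative of $\Xi_\vartheta$, of any order, is centered with bounded variance. Sobolev embedding and Markov's inequality then show that typicality fails with probability at most $C/R^2$. Moving $\vartheta$ by $t/\sqrt N$ changes the required $R$ by at most $Ct$. Under $\vartheta$, the score $s$ is asymptotically $\mathcal N(0,I_m(\vartheta))$, also along convergent sequences of parameters.

Suppose the vector is $R$-typical for some $\vartheta$ at distance at least $\rho/2$ from the boundary of $\Theta^+$. Write $\theta=\vartheta+h/\sqrt N$. By (7),
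$$|\ell_\theta-\ell_\vartheta+ND_{m_N}(\vartheta,\theta)|\le R|h|\quad\text{on }\Theta^+,\tag{8}$$
and the $h$-derivatives of $\ell_\theta$ of orders one to three are at most $C(R+|h|)$. On bounded sets of $h$, (7) also gives
$$\ell_\theta-\ell_\vartheta=h\cdot s-\tfrac12h^\top I_m(\vartheta)h+o(1)\quad\text{in }C^3.\tag{9}$$
Since $m\ge\varepsilon\nu_0$, (8) forces $\sqrt N|\hat\theta-\vartheta|\le CR$. Then (9) gives
$$\sqrt N(\hat\theta-\vartheta)=I_m(\vartheta)^{-1}s+o(1).\tag{10}$$
For fixed $R$, these errors are uniform over $\vartheta$ and over typical vectors.

**The kernel.** Let $\varphi_\Sigma$ be the centered Gaussian density with covariance $\Sigma$. For $\vartheta$ in or near $V$, write $I=I_\nu(\vartheta)$ and $J=I_\mu(\vartheta)$. For small $\delta>0$, Lemma A.2 makes
$$\Sigma=((1+\delta)J)^{-1}-I^{-1}$$
positive definite. Put $\omega_\vartheta(v)=(1-\delta)\varphi_\Sigma(v)/\varphi_{\Sigma+I^{-1}}(0)$.

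Call $y$ *regular* if $\vartheta=\hat\theta(y)$ lies in $V$ and $y$ is $R$-typical for $\vartheta$. For regular $y$, define
$$L(y\mid z)=Q_\vartheta(y)\,\omega_\vartheta\big(\sqrt N(\hat\theta(z)-\vartheta)\big)\,\mathbf 1\{z\text{ is }R\text{-typical for }\vartheta\}.\tag{11}$$
For other $y$, set $L(y\mid z)=0$. Let $A_\theta(y)=\mathbb E_\theta L(y\mid z)$. For regular $y$ and $\theta=\vartheta+h/\sqrt N$, put
$$a_y(h)=A_\theta(y)/Q_\theta(y),\qquad a^*(h)=(1-\delta)e^{-\delta h^\top Jh/2}.$$

**Lemma A.3.** For every small $\delta$ there is $R$ such that the following hold for all large $N$.

(a) $\sum_yL(y\mid z)\le1$ for every $z$.

(b) For every regular $y$, the function $a_y-a^*$ and its first three derivatives are bounded by $\delta/2$ for $|h|\le R$. In the exact case, this holds for all $\theta\in\Theta^+$.

(c) If $\theta\in\Theta$ and $|\theta-\theta_0|\le\rho$, then $\sum_y(Q_\theta(y)-A_\theta(y))_+\le(d+3)\delta$.

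*Proof.* (a) Put $\tau=\hat\theta(z)$. If $L(y\mid z)>0$, then $\sqrt N|\hat\theta(y)-\tau|\le CR$, so $y$ is $CR$-typical for $\tau$. Let $s$ be the score of $y$ at $\tau$, and evaluate $J$ at $\tau$. By (9) and (10),
$$Q_{\hat\theta(y)}(y)=Q_\tau(y)\exp\{\tfrac12s^\top J^{-1}s+o(1)\}.$$
The central limit theorem now gives, uniformly in $z$,
$$\begin{aligned}\sum_yL(y\mid z)&\le\mathbb E_\tau\big[e^{s^\top J^{-1}s/2}\,\omega_\tau(J^{-1}s);\ |s|\le CR\big]+o(1)\\&\le\varphi_{J^{-1}}(0)\int\omega_\tau+o(1)=(1-\delta)(1+\delta)^{-d/2}+o(1).\end{aligned}$$

(b) Changing measure from $\theta$ to $\vartheta=\hat\theta(y)$ gives
$$a_y(h)=\mathbb E_\vartheta\big[\omega_\vartheta(\sqrt N(\hat\theta(z)-\vartheta))\,e^{\Delta(h)};\ z\text{ is }R\text{-typical for }\vartheta\big],$$
where $\Delta=(\ell_\theta(z)-\ell_\vartheta(z))-(\ell_\theta(y)-\ell_\vartheta(y))$.

The score of $y$ at $\vartheta$ is zero. Let $s$ be the score of $z$. By (9) and (10), on bounded sets of $h$ the integrand is within $o(1)$ in $C^3$ of
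$$\Psi(h,s)=\omega_\vartheta(I^{-1}s)\exp\{h\cdot s-\tfrac12h^\top(I-J)h\}.$$
In the exact case, (6) and (8) give $\Delta\le2R|h|-c|h|^2$ everywhere. The integrand, $\Psi$, and their first three derivatives are then at most $C_\delta(R+|h|)^3e^{2R|h|-c|h|^2}$. So the approximation is uniform on the whole domain.

Completing the square gives
$$\int\Psi(h,s)\varphi_I(s)\,ds=e^{h^\top Jh/2}\,(\omega_\vartheta*\varphi_{I^{-1}})(h)=a^*(h).$$
In particular, $\Psi\varphi_I$ is an integrable Gaussian function of $(h,s)$. Therefore
$$|\nabla_h^j\Psi(h,s)|\,\varphi_I(s)\le C_\delta e^{-c_\delta|s|^2}\qquad(0\le j\le3),$$
uniformly in $h$ and $\vartheta\in V$.

Take any sequence of regular $y$. Pass to a subsequence along which both $\vartheta$ and the law of $s$ restricted to the typical event converge. The limit law is supported on $|s|\le R$ and is dominated by $\mathcal N(0,I)$. It thus has density $\chi\varphi_I$, with $0\le\chi\le1$ and $\int(1-\chi)\varphi_I\le C/R^2$.

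On $|s|\le R$, the functions $\nabla_h^j\Psi(h,\cdot)$ are bounded and equicontinuous, uniformly in $h$. The limiting $C^3$ error in (b) is therefore at most
$$C_\delta\int(1-\chi(s))e^{-c_\delta|s|^2}ds.$$
As $R\to\infty$, this tends to zero uniformly over such $\chi$. Choose $R$ to make it less than $\delta/4$.

(c) Take a large constant $C'$. With probability at least $1-C/R^2$, the vector $y\sim Q_\theta$ is $(R/C')$-typical for $\theta$. It is then regular, and $|h|\le R$. On this event, (b) and (10) give
$$1-a_y(h)\le\tfrac32\delta+\tfrac\delta2h^\top Jh=\tfrac32\delta+\tfrac\delta2s^\top I_\mu(\theta)^{-1}s+o(1),$$
where $s$ is the score of $y$ at $\theta$. The last quadratic form has mean $d+o(1)$. Taking $R$ large proves (c). ∎

### A.5 Upper Bounds

*Proof of Theorem 4.1(b).* We have $1-a^*\ge\delta$ and $1-a^*\ge c\min(1,\delta(1+|h|^2))$. Also $|\nabla a^*|\le C\min(1,\delta|h|)$, while the second and third derivatives of $a^*$ are at most $C\delta$. So all three derivatives are at most $C(1-a^*)$.

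Put $B_\theta(y)=1-A_\theta(y)/Q_\theta(y)$, which equals $1$ when $y$ is not regular. By Lemma A.3(b), for every $y$ and every $\theta\in\Theta^+$,
$$\delta/2\le B_\theta(y)\le1,\qquad|\nabla_\theta^j\log B_\theta(y)|\le CN^{j/2}\quad(j=1,2,3).$$
The draft declines with probability $\beta(\theta)=\sum_yQ_\theta(y)B_\theta(y)\ge\delta/2$. The missing law is $g_\theta=Q_\theta B_\theta/\beta(\theta)$, so $g_\theta\le2Q_\theta/\delta$.

The first three derivatives of $\log Q_\theta(y)$ are at most $CN$. With $Z=\sqrt N+|\nabla\log Q_\theta(y)|$, it follows that $|\nabla^j(Q_\theta B_\theta)|\le CZ^jQ_\theta B_\theta$. The score is a sum of $O(N)$ independent, bounded, centered terms, so $\mathbb E_{Q_\theta}Z^4\le CN^2$. Hence
$$\frac{|\nabla^j\beta|}{\beta}\le C\,\mathbb E_{g_\theta}Z^j\le C(\mathbb E_{g_\theta}Z^4)^{j/4}\le C(N^{1/2}\delta^{-1/4})^j.$$
Lemma A.1 therefore applies to $g_\theta$ with $\Lambda^2=CN/\sqrt\delta$.

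Drafting and then repairing with fresh calls has output law $A_\theta+\beta(\theta)g_\theta=Q_\theta$ for every $\theta\in\Theta$. Its expected cost is at most
$$|\nu|N+C\beta(\theta)N/\sqrt\delta.$$
This is $O_\delta(N)$ everywhere. When $|\theta-\theta_0|\le\rho$, Lemma A.3(c) bounds it by $(|\nu|+C\sqrt\delta)N$.

Build this simulator for each point $\theta_0$ of a finite $\rho/2$-net of $\Theta$. The pilot applies $\phi$ to its empirical frequencies and selects the nearest net point. That point is within $\rho$ of $\theta$ with probability $1-o(1)$, uniformly. Every choice gives an exact simulator using fresh calls, so the combined procedure is exact. By Lemma A.2, uniformly on $\Theta$,
$$\mathbb E_\theta T/N\le\kappa_{\rm ex}(\theta)+(4k+2)\varepsilon+C\sqrt\delta+o(1).$$
Choose $\delta$ with $C\sqrt\delta\le\varepsilon$, and let $\varepsilon\to0$ slowly with $N$. ∎

*Proof of Theorem 4.2(b).* Use the same pilot, and output all zeros when the draft declines. When the pilot succeeds, Lemma A.3(c) bounds the total variation error by $(d+3)\delta$. The expected cost is at most $(\kappa_{\rm tv}(\theta)+(4k+2)\varepsilon+o(1))N$. Let $\varepsilon$ and $\delta$ tend to zero slowly. ∎

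## Appendix B. Proofs of the Consequences

*Proof of Corollary 4.3.* Take one callable snippet with bias $p$, and a corpus of copies of a second snippet with bias $f(p)$. Then
$$\kappa_{\rm ex}(p)=\sup_{q\in\Theta\setminus\{p\}}\frac{\mathrm{kl}(f(p),f(q))}{\mathrm{kl}(p,q)}.$$
A factory stopped at its $N$th output is an exact simulator. Let $0<a<\kappa_{\rm ex}(p)$. By Theorem 4.1(a), for large $n$ and all $N\ge n/a$, the probability of obtaining $N$ outputs from $n$ inputs is at most $e^{-cN}$. Summing over $N$ bounds the rate by $1/a$. The entropy bound is the one noted by Nacu and Peres.

For achievability, we must supply the randomness used by Algorithm 1. We use two published facts.

- A distribution on $M$ outcomes can be sampled with at most $\log_2M+2$ fair bits in expectation (Knuth and Yao, 1976). For the uniform distribution, every run uses at least $\log_2M$ bits.
- From $n$ tosses with $S$ heads, one can extract $b'\le\log_2\binom nS$ bits that are uniform given $(S,b')$, with $\mathbb E[b'\mid S]\ge\log_2\binom nS-3$ (Elias, 1972).

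Algorithm 1 sees the tosses only through the head counts of its batches. Modify it to generate only the number of ones in its output, and then to arrange them uniformly. The output law is unchanged. Apart from this arrangement, it makes $O(1)$ random decisions in expectation, each with at most $N+2$ outcomes. Its total demand $b$ for fair bits therefore satisfies $\mathbb E(b-N\mathsf H(f(p)))_+=o(N)$, uniformly in $p$.

Condition on the pilot, and let $n$ be the size of the draft batch. Extraction from that batch supplies $b'$ bits, with $\mathbb E(n\mathsf H(p)-b')_+=o(N)$. Use these bits first. When they run out, extract more from fresh blocks of $\lceil\sqrt N\rceil$ tosses. The resulting bit sequence is fair and independent of the counts that the simulator uses.

By Wald's identity, the expected number of extra tosses is at most
$$\big(N\mathsf H(f(p))-n\mathsf H(p)\big)_+/\mathsf H(p)+o(N).$$
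The expected total per output is thus at most $\max\{\kappa_{\rm ex}(p),\mathsf H(f(p))/\mathsf H(p)\}+O(\varepsilon)+o(1)$, uniformly in $p$. Repeat the procedure independently for a fixed large $N$ and apply the renewal theorem. ∎

*Proof of Corollary 5.1.* We have $e^\top I_m(\theta)e=\int\eta_\theta(1-\eta_\theta)\,dm\le|m|/4$. Equality holds exactly when $m$ is supported where $\eta_\theta=1/2$. This proves the bound and the statement for $d=1$. Finally,
$$\mathrm{SC}=\frac{\int\eta_\theta^2\,dP}{2p}+\frac{\int(1-\eta_\theta)^2\,dP}{2(1-p)}=1-\frac{\int\eta_\theta(1-\eta_\theta)\,dP}{2p(1-p)},$$
and $p(1-p)=\lambda/(1+\lambda)^2$. ∎

*Proof of Proposition 5.2.* Put $t=2/\sqrt W\le0.02$. For every logit shift in $[0,t]$, the number of passes has variance between $We^{-t}$ and $We^t$. This variance is also the derivative of its mean with respect to the shift. The midpoint of the two means is therefore at least $e^{-3t/2}>0.97$ standard deviations from each.

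The Gaussian tail at $0.97$ is below $0.1661$. The Berry–Esseen error, with constant $0.8$, is below $0.0081$. So the simulator's pass count exceeds the midpoint with probability at most $0.225$ under $\eta$, and at least $0.775$ under $\eta'$. Each call contributes at most $t^2/8$ to the divergence between transcripts. Hence
$$\mathbb ET\cdot t^2/8\ge\mathrm{kl}(0.225,0.775)>2/3,$$
which gives $\mathbb ET\ge4W/3$. ∎

*Proof of Corollary 5.3.* Corollary 5.1 gives $\kappa_{\rm tv}=4\int_0^1\sigma'(r(x-\theta))\,dx\sim4/r$.

For (1), consider $\theta'>\theta$; the other side is symmetric. With $u=r(x-\theta)$ and $t=r(\theta'-\theta)$, the divergence at $x$ is
$$K_u(t)=\int_0^t(t-s)\sigma'(u-s)\,ds\le t\,\sigma(u).$$
At $\theta'=1$, dominated convergence gives $D_P(\theta,1)/r\to(1-\theta)^2/2$. Feasibility therefore requires $\int\eta_\theta\,d\nu\ge(1-\theta)/2-o(1)$. The alternative $\theta'=0$ gives the other stated inequality. Their sum gives $\kappa_{\rm ex}\ge1/2-o(1)$.

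Conversely, integrating over all real $u$ gives $D_P(\theta,\theta')\le t^2/(2r)\le(1-\theta)t/2$. Fix $\varepsilon>0$ and choose $M$ with $(1+\varepsilon)\sigma(M)>1$. Put mass $(1+\varepsilon)(1-\theta)/2$ at $u=M$, and mass $(1+\varepsilon)\theta/2$ at $u=-M$.

Since $K_M(t)/t\to\sigma(M)$, the constraints hold for all $t\ge t_1$, where $t_1$ does not depend on $r$. On $[0,t_1]$ we have $K_M(t)\ge ct^2$, so they also hold there once $r$ is large. This design has mass $(1+\varepsilon)/2$. ∎
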